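\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{A short complexity proof for stochastic direct search\\ with sequential test sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probabilistic-descent direct search can be applied to a noisy objective function by letting a sequential hypothesis test decide whether each trial step gives sufficient decrease. Ding, Rinaldi, and Vicente bounded the expected number of iterations of this method by $O(n/\epsilon^2)$. Their proof couples the stepsize with a random walk and then appeals to a renewal-reward theorem.

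In this paper, we give a short and self-contained proof. We subtract the logarithm of the stepsize from a multiple of the usual merit function, and show that the result is nonnegative and decreases in expectation by a constant until the gradient is small. No auxiliary process is needed, and small and large stepsizes are not treated separately.

We recover the original bound, with its constants, under a lower bound on the initial stepsize that the original proof uses implicitly. For all other initial stepsizes we obtain the bound with an additive logarithmic term, and an example shows that such a term is necessary.
\end{abstract}

\section{Introduction}\label{s1}

We are concerned with the problem
\begin{align*}
\min_{x\in\mathbb{R}^n} f(x),
\end{align*}
where $f$ is bounded below by $f^*$, has an $L_f$-Lipschitz continuous gradient, and can only be observed through unbiased estimates $F(x,\xi)$ of its values. The direct-search method of Ding, Rinaldi, and Vicente~\cite{DRV} tries, at each iteration, a step of length $\Delta_k$ from the current point $X_k$ along a random direction. A statistical test judges whether the step reduces $f$ by at least $c\Delta_k^2$. The stepsize is multiplied by $\gamma>1$ if the step is accepted and by $\theta\in(0,1)$ otherwise. The quantity of interest is
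\begin{align*}
T_\epsilon=\inf\{k\geq0:\|\nabla f(X_k)\|\leq\epsilon\}.
\end{align*}
The main result of that paper~\cite[Theorem 3.6]{DRV} states that, if $3\log\gamma+11\log\theta>0$, then $E[T_\epsilon]\leq 1+B_\epsilon$, where
\begin{align}\label{B}
B_\epsilon=\frac{14\log\gamma}{3\log\gamma+11\log\theta}\,
\frac{(\gamma^2-\theta^2)(f(x_0)-f^*)+c\delta_0^2}{\frac{c}{2}(1-\theta^2)\theta^2}\,
\frac{(7L_f+14c)^2}{4}\,\frac{n}{\epsilon^2}
\end{align}
and $x_0$ and $\delta_0$ are the initial point and stepsize. Our purpose is to derive this bound by elementary means.

\subsection{A brief review of expected complexity proofs}\label{s11}

Direct search based on probabilistic descent is due to Gratton, Royer, Vicente, and Zhang~\cite{GRVZ}, who worked with exact function values. The difficulty in analyzing methods of this kind is that the stepsize has no deterministic lower bound. Cartis and Scheinberg~\cite{CS} dealt with it by sorting the iterations into several classes and counting each class. Blanchet, Cartis, Menickelly, and Scheinberg~\cite{BCMS} viewed the returns of the stepsize to a threshold as a renewal process. The proof in~\cite{DRV} follows the second route. It builds a Bernoulli sequence coupled with the decisions of the test, compares the logarithm of the stepsize with a reflected random walk, estimates the return times of that walk, and finishes with the argument of~\cite[Theorem 2]{BCMS}. The non-monotone extension in~\cite{DTV} uses the same framework.

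Two recent works are closest to ours. Dzahini, Shashaani, and Cartis~\cite[Theorem 2.1]{DSC} replace renewal theory by a short count, in which iterations with large stepsizes are controlled by summability, and those with small stepsizes by the increments of the logarithm of the stepsize. Their theorem requires a cap on the stepsize and a probability of increase above $1/2$, and neither is available here. He~\cite{He} analyzes the $(1+1)$ evolution strategy, with exact function values, through a potential made of the objective gap, the absolute value of the logarithm of a normalized stepsize, and a stationarity indicator. That analysis distinguishes three stepsize regimes. Logarithmic stepsize penalties appear earlier in the work of Akimoto, Auger, and Glasmachers~\cite{AAG}, and the passage from a constant expected decrease to a hitting time bound is the classical additive drift argument (see, e.g.,~\cite{HY}). We borrow both ideas.

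\subsection{Our contribution}\label{s12}

Section~\ref{s2} recalls the method, and Section~\ref{s3} contains the whole proof. We keep the merit function $\Phi_k=f(X_k)-f^*+\eta\Delta_k^2$ of~\cite{DRV} and use a potential of the form
\begin{align*}
V_k=\lambda\Phi_k-\log(\Delta_k/r),
\end{align*}
with constants $\lambda,r>0$. What we add to the ideas above is the observation that the logarithm can be left untruncated. The term $\eta\Delta_k^2$ already keeps $V_k$ nonnegative, so no cap on the stepsize is needed. Moreover, at every stepsize, the expected increase of $\log\Delta_k$ is at least a positive constant minus a multiple of $\Delta_k^2$, and the expected decrease of $\lambda\Phi_k$ cancels this multiple. The sum of two inequalities thus replaces the coupling, the renewal argument, and the division into regimes. Beyond basic probability, the only result we quote is the quadratic upper bound for functions with Lipschitz gradients.

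One correction to the statement in~\cite{DRV} is needed. The inequality $E[T_\epsilon]\leq1+B_\epsilon$ is stated there for every $\delta_0$, but the induction in~\cite[Appendix B]{DRV} that compares the stepsize with the reflected walk has as its base case
\begin{align}\label{init}
\delta_0\geq\theta\delta_\epsilon,\qquad\text{where}\quad
\delta_\epsilon=\frac{2}{7L_f+14c}\,\frac{\epsilon}{\sqrt n}.
\end{align}
For a given $\delta_0$, this holds for all sufficiently small $\epsilon$. We prove $E[T_\epsilon]\leq B_\epsilon$ under~(\ref{init}), as a special case of a bound valid for all $\delta_0$ and $\epsilon$. Section~\ref{s4} shows that the unrestricted inequality is false. With no extra work, our proof also gives the $O(n/\epsilon^2)$ rate under the weaker condition $\log\gamma+3\log\theta>0$.

\section{Sequential hypothesis testing in direct search}\label{s2}

The setting of this section is that of~\cite{DRV}. Given a point $x$, a direction $d$, and a stepsize $\delta$, the observable random variable $Y=c\delta^2-F(x,\xi^x)+F(x+\delta d,\xi^d)$ has mean
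\begin{align*}
\mu=c\delta^2-f(x)+f(x+\delta d).
\end{align*}
Sufficient decrease is the hypothesis $H_0:\mu\leq0$, and its failure is $H_1:\mu>0$. A sequential test draws independent copies of $Y$ until a stopping rule is met, and then accepts one of the two.

\begin{definition}[$C$-accurate test]
Given $C>0$, a test is $C$-accurate if it accepts $H_0$ with probability at least $1/2$ when $\mu\leq0$, and with probability at most $C/\mu$ when $\mu>0$.
\end{definition}

\begin{assumption}\label{A1}
For each $C>0$, a $C$-accurate test that stops almost surely is available.
\end{assumption}

\begin{assumption}\label{A2}
The function $f$ is differentiable, $f\geq f^*$, and $\nabla f$ is $L_f$-Lipschitz continuous.
\end{assumption}

The method is given in Algorithm~\ref{alg}. Throughout the paper we write
\begin{align*}
\eta=\frac{c}{\gamma^2-\theta^2},\qquad
\nu=\frac{1-\theta^2}{2}\,\eta,\qquad
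K=\Big(c+\frac{L_f}{2}\Big)\sqrt n.
\end{align*}

\begin{algorithm}[H]
\caption{Probabilistic-descent direct search with sequential tests~\cite{DRV}}\label{alg}
\begin{algorithmic}[1]
\STATE Fix $X_0=x_0$, $\Delta_0=\delta_0>0$, $c>0$, and $0<\theta<1<\gamma$.
\FOR{$k=0,1,\ldots$}
\STATE Draw $D_k$ uniformly on the unit sphere, independently of the past.
\STATE Run a $\nu\Delta_k^2$-accurate test on fresh samples, with $(x,d,\delta)=(X_k,D_k,\Delta_k)$.
\STATE If it accepts $H_0$, set $A_k=1$, $X_{k+1}=X_k+\Delta_kD_k$, and $\Delta_{k+1}=\gamma\Delta_k$.
\STATE Otherwise, set $A_k=0$, $X_{k+1}=X_k$, and $\Delta_{k+1}=\theta\Delta_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\mathcal{F}_k$ be the $\sigma$-algebra generated by the pairs $(D_j,A_j)$ with $j<k$. It determines $X_k$, $\Delta_k$, and the event $\{k<T_\epsilon\}$. With $\mu_k=c\Delta_k^2-f(X_k)+f(X_k+\Delta_kD_k)$, the accuracy of the test reads
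\begin{align}
E[A_k\,|\,\mathcal{F}_k,D_k]&\geq\tfrac12\,\mathbf{1}(\mu_k\leq0),\label{acc1}\\
E[A_k\mu_k\,|\,\mathcal{F}_k,D_k]&\leq\nu\Delta_k^2,\label{acc2}
\end{align}
where (\ref{acc2}) is trivial when $\mu_k\leq0$. Nothing else about the test will be used. For each fixed $k$, we have $\delta_0\theta^k\leq\Delta_k\leq\delta_0\gamma^k$ and $X_k$ lies in a deterministic ball. Hence $f(X_k)$, $\mu_k$, $\Delta_k$, and $\log\Delta_k$ are bounded random variables, and no question of integrability arises.

\section{Convergence rate from a single potential function}\label{s3}

Assumptions~\ref{A1} and~\ref{A2} are in force throughout this section. The first lemma is the expected decrease of the merit function from~\cite[Lemma 3.1]{DRV}, which we obtain from a pathwise identity.

\begin{lemma}\label{L1}
Let $\Phi_k=f(X_k)-f^*+\eta\Delta_k^2$. Then $E[\Phi_k-\Phi_{k+1}|\mathcal{F}_k]\geq\nu\Delta_k^2$ for all $k$.
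\end{lemma}

\begin{proof}
The update rules give
\begin{align*}
f(X_{k+1})-f(X_k)=A_k(\mu_k-c\Delta_k^2),\qquad
\eta(\Delta_{k+1}^2-\Delta_k^2)=(cA_k-2\nu)\Delta_k^2.
\end{align*}
Their sum is $\Phi_{k+1}-\Phi_k=A_k\mu_k-2\nu\Delta_k^2$, and the claim follows from~(\ref{acc2}).
\end{proof}

Next we need the probability that a random direction is well aligned with a given one. The estimate below is a weak form of~\cite[Lemma B.2]{GRVZ}, and it has a direct proof.

\begin{lemma}\label{L2}
Let $D$ be uniform on the unit sphere of $\mathbb{R}^n$, let $w$ be a unit vector, and let $t\geq0$. Then $P(w^\top D\geq t)\geq\frac12(1-t\sqrt n)$.
\end{lemma}

\begin{proof}
We may assume that $nt^2<1$, that $w=e_1$, and that $D=G/\|G\|$ for a standard Gaussian vector $G$. The variable $R=(\sum_{i\geq2}G_i^2)^{1/2}$ is independent of $G_1$, and $E[R]\leq\sqrt{n-1}\leq\sqrt{n(1-t^2)}$. The density of $G_1$ is below $1/2$, so $P(G_1\geq s)\geq\frac12(1-s)$ for $s\geq0$. Conditioning on $R$, we get
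\begin{align*}
P(w^\top D\geq t)=P\Big(G_1\geq\frac{tR}{\sqrt{1-t^2}}\Big)
\geq\frac12\Big(1-\frac{t\,E[R]}{\sqrt{1-t^2}}\Big)\geq\frac12(1-t\sqrt n).
\end{align*}
\end{proof}

In~\cite{DRV}, the alignment is fixed at $t=1/(7\sqrt n)$, which yields information only for stepsizes below a threshold. We let $t$ depend on the stepsize, and so obtain one bound for all stepsizes.

\begin{lemma}\label{L3}
On the event $\{k<T_\epsilon\}$, one has $E[A_k|\mathcal{F}_k]\geq\frac14(1-K\Delta_k/\epsilon)$.
\end{lemma}

\begin{proof}
The standard inequality $f(x+s)\leq f(x)+\nabla f(x)^\top s+\frac{L_f}{2}\|s\|^2$ (see~\cite[Lemma 1.2.3]{Nes}) gives
\begin{align*}
\mu_k\leq\Delta_k\big(\nabla f(X_k)^\top D_k+(c+L_f/2)\Delta_k\big).
\end{align*}
Put $w=-\nabla f(X_k)/\|\nabla f(X_k)\|$ and $t=(c+L_f/2)\Delta_k/\epsilon$, both of which are determined by $\mathcal{F}_k$. Since $\|\nabla f(X_k)\|>\epsilon$, the inequality $w^\top D_k\geq t$ implies $\mu_k\leq0$. By~(\ref{acc1}) and Lemma~\ref{L2},
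\begin{align*}
E[A_k|\mathcal{F}_k]\geq\tfrac12P(w^\top D_k\geq t\,|\,\mathcal{F}_k)\geq\tfrac14(1-t\sqrt n)=\tfrac14(1-K\Delta_k/\epsilon).
\end{align*}
\end{proof}

We can now prove the complexity bound. The parameter $p$ below belongs to the analysis only, and the value corresponding to~\cite{DRV} is $p=3/14$.

\begin{theorem}\label{T}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $p\in(0,1/4)$ satisfy $v=p\log\gamma+(1-p)\log\theta>0$. For $\epsilon>0$, set $r=\theta(1-4p)\epsilon/K$. Then
\begin{align}\label{main}
E[T_\epsilon]\leq\frac1v\Big(\frac{\log\gamma}{\nu r^2}\,\Phi_0+\log\frac{r}{\delta_0}\Big).
\end{align}
In particular, if $3\log\gamma+11\log\theta>0$, then, with $B_\epsilon$ given by~(\ref{B}),
\begin{align}\label{main2}
E[T_\epsilon]\leq B_\epsilon+\frac{14}{3\log\gamma+11\log\theta}\,\log\frac{\theta\delta_\epsilon}{\delta_0},
\end{align}
so that $E[T_\epsilon]\leq B_\epsilon$ whenever $\delta_0\geq\theta\delta_\epsilon$.
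\end{theorem}

\begin{proof}
Define
\begin{align*}
U_k=\frac{\Delta_k}{r},\qquad V_k=\frac{\log\gamma}{\nu r^2}\,\Phi_k-\log U_k.
\end{align*}
From $v>0$ and $p<1/2$ we get $\log(1/\theta)\leq\log\gamma$, and hence $1-\theta^2\leq2\log(1/\theta)\leq2\log\gamma$. Since $\Phi_k\geq\eta\Delta_k^2$, it follows that
\begin{align}\label{pos}
V_k\geq\frac{2\log\gamma}{1-\theta^2}\,U_k^2-\log U_k\geq U_k^2-\log U_k\geq0.
\end{align}

Suppose that $k<T_\epsilon$. As $U_k\leq1+U_k^2$, we have $K\Delta_k/\epsilon=\theta(1-4p)U_k\leq1-4p+U_k^2$, and Lemma~\ref{L3} gives $E[A_k|\mathcal{F}_k]\geq p-U_k^2/4$. Using $\log(\gamma/\theta)\leq2\log\gamma$, we obtain
\begin{align*}
E[\log U_{k+1}-\log U_k|\mathcal{F}_k]=\log\theta+\log(\gamma/\theta)\,E[A_k|\mathcal{F}_k]\geq v-U_k^2\log\gamma.
\end{align*}
By Lemma~\ref{L1}, the first term of $V_k$ decreases in conditional expectation by at least $U_k^2\log\gamma$. Adding the two estimates yields
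\begin{align}\label{drift}
E[V_k-V_{k+1}|\mathcal{F}_k]\geq v\qquad\text{on }\{k<T_\epsilon\}.
\end{align}

Since $\{k<T_\epsilon\}\in\mathcal{F}_k$, (\ref{drift}) and~(\ref{pos}) imply, for every $N\geq1$,
\begin{align*}
v\,E[\min(T_\epsilon,N)]\leq\sum_{k=0}^{N-1}E\big[\mathbf{1}(k<T_\epsilon)(V_k-V_{k+1})\big]
=V_0-E[V_{\min(T_\epsilon,N)}]\leq V_0.
\end{align*}
Monotone convergence gives $E[T_\epsilon]\leq V_0/v$, which is~(\ref{main}).

For $p=3/14$, we have $v=(3\log\gamma+11\log\theta)/14$ and $r=\theta\epsilon/(7K)=\theta\delta_\epsilon$. Substituting these values and the definitions of $\Phi_0$ and $\nu$ in~(\ref{main}) gives~(\ref{main2}).
\end{proof}

An admissible $p$ exists exactly when $\log\gamma+3\log\theta>0$. Under this condition, Theorem~\ref{T} gives $E[T_\epsilon]=O(n/\epsilon^2)$ as $\epsilon\to0$, for every initial stepsize.

\section{A one-dimensional example}\label{s4}

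This section plays no part in the proof above. It explains the two ways in which Theorem~\ref{T} differs from~\cite[Theorem 3.6]{DRV}. Take $n=1$, $f(x)=x^2/2$, $x_0=1$, and $\epsilon=1/2$, and let the function values be exact. Assumption~\ref{A2} is clear, and Assumption~\ref{A1} holds because one observation reveals~$\mu$.

\subsection{The initial stepsize}

Before stopping, the iterates must travel a distance of at least $1/2$. The first $k$ steps have total length at most $\delta_0\gamma^k/(\gamma-1)$. Therefore, whatever the test, every run satisfies
\begin{align*}
T_\epsilon\geq\frac{1}{\log\gamma}\,\log\frac{\gamma-1}{2\delta_0}.
\end{align*}
As $\delta_0\to0$, this lower bound tends to infinity while $B_\epsilon$ stays bounded. Thus $E[T_\epsilon]\leq1+B_\epsilon$ cannot hold for all $\delta_0$, and a term of order $\log(1/\delta_0)$, as in~(\ref{main2}), is unavoidable.

\subsection{The update factors}

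Suppose that $\log\gamma+3\log\theta<0$. Consider the randomized test that accepts $H_0$ exactly when $\mu_k\leq0$ and an independent fair coin shows heads. It satisfies~(\ref{acc1}) and~(\ref{acc2}). Let $I_k$ be the indicator of the event that the $k$th coin shows heads and $D_k=-1$. The $I_k$ are independent with mean $1/4$, and $A_k\leq I_k$ whenever $X_k>0$. By the strong law of large numbers,
\begin{align*}
S=\sum_{k\geq0}\ \prod_{j<k}\gamma^{I_j}\theta^{1-I_j}
\end{align*}
is finite almost surely. Choose $\delta_0$ so that the event $\{\delta_0S<1/2\}$ has positive probability. On this event, induction on $k$ gives $\Delta_k\leq\delta_0\prod_{j<k}\gamma^{I_j}\theta^{1-I_j}$ and $X_k\geq1-\delta_0S>1/2$ for all $k$, so $T_\epsilon=\infty$.

Consequently, for tests known only to satisfy~(\ref{acc1}) and~(\ref{acc2}), the constant $3$ in the condition $\log\gamma+3\log\theta>0$ cannot be lowered. Non-convergence of probabilistic direct search with exact decisions is studied by Huang and Zhang~\cite{HZ}.

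\section{Concluding remarks}\label{s5}

The complexity bound of~\cite{DRV} follows from two one-step estimates, one for each kind of error the test can make. The control~(\ref{acc2}) of wrong acceptances makes the merit function decrease by a multiple of $\Delta_k^2$. The control~(\ref{acc1}) of wrong rejections makes $\log\Delta_k$ increase by a constant, up to a multiple of $\Delta_k^2$. A linear combination removes $\Delta_k^2$, and a telescoping sum ends the proof.

We have counted iterations only. The number of samples drawn by each test, which is estimated for Gaussian noise in~\cite[Section 2.4]{DRV}, is a separate question and does not enter the argument.

\end{document}
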